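# The Attention Normalizer Determines the Depth of In-Context Posterior Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang, Lee and Cheng (2026) construct attention layers that compute the posterior predictive distribution (PPD) of Gaussian process regression, with a depth bound linear in the context size $n$. Each layer carries a step size that pretraining is free to tune. We ask how shallow the construction can be under the best tuning, and answer the question for their RBF kernel and Gaussian inputs in fixed dimension $d$. At a known context size, unnormalized attention reaches inverse-polynomial error at depth $\exp(\Theta(\sqrt{\log n}))$, and no smaller depth suffices. This is far below the best previous bound for such layers, of order $\sqrt n\log n$. For errors $n^{-\beta}$ with $\beta>1/2$, requiring the same weights to serve a constant-factor range of context sizes raises the optimal depth to $n^{1/2+o(1)}$. Row-sum normalization, the proposed remedy for varying $n$, has optimal depth $n^{1/(2d+2)+o(1)}$, even when $n$ is known. Dividing by the number of context tokens retains depth $\exp(\Theta(\sqrt{\log n}))$ over the whole range. All three linear systems have condition number $\Theta(n)$.

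## 1. Introduction

Prior-data fitted networks (PFNs) are transformers pretrained to map a dataset and a query to a posterior predictive distribution (Müller et al., 2022). One explanation of this ability is that attention layers carry out an iterative solver (von Oswald et al., 2023; Ahn et al., 2023; Cheng et al., 2024). For Gaussian process (GP) regression, Kang et al. (2026) show that each layer can perform a Richardson step for both the predictive mean and the predictive variance. They also show that dividing attention scores by their row sums makes one step size admissible for all context sizes $n$.

Existing depth bounds are governed by the condition number, which is of order $n$. With a constant step size, Kang et al. (2026) reach error $\epsilon$ in $O(n\log(1/\epsilon))$ layers. Yan et al. (2026) obtain $O(n\log(n/\epsilon))$ for softmax transformers with a fixed ridge, and report similar iteration counts with and without row-sum preconditioning. Young (2026) uses Chebyshev weights to obtain the square root of the condition number, here $O(\sqrt n\log(n/\epsilon))$, and gives a matching worst-case lower bound.

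Pretraining, however, fits the weights to a distribution of contexts, and it can give every layer its own step size. Distribution-specific tuning has been studied for random quadratics (Pedregosa and Scieur, 2020) and for unrolled gradient descent (Takabe and Wadayama, 2020). It is also classical that polynomial solvers benefit from clustered spectra (Axelsson and Lindskog, 1986; Driscoll et al., 1998). The closest schedules to ours are those of Kelner et al. (2022), in which small steps repair the damage done by large ones. For $m$ clusters their bound contains the $(m-1)$st power of the log condition number. The RBF Gram matrix has $m\asymp\log n$ clusters, so that bound is superpolynomial here.

This leaves a basic question about the construction: *what is the smallest depth that any choice of step sizes can achieve, and does normalization change it?*

**Contributions.** The table gives the answer for inputs $\mathcal N(0,I_d/d)$ and error $n^{-\beta}$ with $\beta>1/2$. Every entry is both an upper and a lower bound.

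| Scores divided by | One context size $N$ | All sizes in $[N,(d+2)N]$ |
|---|---|---|
| nothing | $\exp(\Theta(\sqrt{\log N}))$ | $N^{1/2+o(1)}$ |
| the row sum | $N^{1/(2d+2)+o(1)}$ | $N^{1/(2d+2)+o(1)}$ |
| the token count | $\exp(\Theta(\sqrt{\log N}))$ | $\exp(\Theta(\sqrt{\log N}))$ |

1. We give an explicit, data-independent schedule of subpolynomial depth and prove that its order is optimal, even among networks of arbitrary width with the same attention scores (Theorem 3.1).
2. We show that without normalization, generalization in $n$ removes this gain and makes the Chebyshev exponent optimal (Theorem 4.1).
3. We determine the depth exponent of row-sum normalization (Theorem 4.2). At a known context size, this normalization is polynomially worse than none.

## 2. Background and Problem Setup

**GP regression.** Fix $d\ge1$ and $\nu,\sigma^2>0$. The inputs $x_1,\dots,x_n$ are i.i.d. $\mathcal N(0,\nu I_d)$ and form the matrix $X$. The kernel is $\kappa(x,x')=\exp(-\|x-x'\|^2/2)$. Write $G$ for the Gram matrix, $A=G+\sigma^2I_n$, and $k_x=(\kappa(x_i,x))_{i\le n}$. The labels satisfy $Y\mid X\sim\mathcal N(0,A)$, and the PPD at $x$ is Gaussian with moments
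$$\mu(x)=k_x^\top A^{-1}Y,\qquad \tau(x)=1+\sigma^2-k_x^\top A^{-1}k_x.$$
Two constants $q,r\in(0,1)$ appear throughout:
$$q+\frac1q=2+\frac1\nu,\qquad r=\frac{\nu}{1+\nu}.$$
Kang et al. (2026) take $\nu=1/d$, which gives $1/q<d+2$ and $r=1/(d+1)$.

**The attention recursion.** In their construction, an initial layer writes $k_x$ into the tokens. Each later layer $l=1,\dots,L$ performs the update
$$u^{(l)}(z)=u^{(l-1)}(z)+\frac{\eta_l}{s(z)}\Big\{k_z^\top\big(v-u_X^{(l-1)}\big)-\sigma^2u^{(l-1)}(z)\Big\}\tag{1}$$
at every token $z\in\{x_1,\dots,x_n,x\}$. Here $u^{(0)}=0$ and $u_X=(u(x_i))_{i\le n}$. The run with $v=Y$ returns $\mu_L(x)=u^{(L)}(x)$. A parallel run with $v=k_x$ returns $\tau_L(x)=1+\sigma^2-u^{(L)}(x)$.

We compare three normalizers:
$$s_{\rm un}(z)=1,\qquad s_{\rm row}(z)=\sum_{i=1}^n\kappa(x_i,z),\qquad s_{\rm cnt}(z)=n.$$
The first two give the unnormalized and normalized transformers of Kang et al. The third is customary in linear attention (Ahn et al., 2023). Their output head converts the two moments into bin probabilities. It adds no attention layers, so we measure error before it.

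**Optimal depth.** A *schedule* is a deterministic vector $(\eta_1,\dots,\eta_L)\in\mathbb R^L$. Fix $\beta>0$. A schedule is *accurate at $n$* if, with probability at least $1/2$,
$$\max\{|\mu_L(x)-\mu(x)|,\ |\tau_L(x)-\tau(x)|\}\le n^{-\beta}\quad\text{whenever }\|x\|\le\max_i\|x_i\|.\tag{2}$$
For fixed $R\ge1$, let $L^*_{\rm un}(N,R)$, $L^*_{\rm row}(N,R)$ and $L^*_{\rm cnt}(N,R)$ be the least length of a schedule that is accurate at every integer $n\in[N,RN]$.

Our upper bounds achieve (2) with probability tending to one. Our lower bounds use only the root mean squared error of $\mu_L$ at the context inputs. The posterior standard deviation of the latent function is at least $\sigma/\sqrt{n+\sigma^2}$, so $\beta>1/2$ makes the solver error negligible beside it.

## 3. Subpolynomial Depth Computes the PPD

**Schedules are polynomials.** Let $D=\operatorname{diag}(s(x_i))$. The recursion multiplies the initial error by $P(D^{-1}A)$, where
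$$P(\theta)=\prod_{l=1}^L(1-\eta_l\theta).$$
A good schedule must therefore make $P$ small on a random spectrum that it has not seen.

**The spectrum is predictable.** The eigenvalues of $G/n$ cluster around the geometric sequence $(1-q)^dq^k$. There are $K\asymp\log n$ clusters above the level $\log n/n$, and the $j$th from the bottom has relative width at most $e^{-cj}$. We place $m_j$ roots at its center. They contribute about $-cjm_j$ to $\log|P|$ on that cluster, while the roots at lower clusters contribute about $\sum_{i<j}m_i(j-i)$. The two balance when $m_j$ grows like $e^{C\sqrt j}$, for a total depth of $e^{O(\sqrt K)}$. Sampling fluctuations keep the clusters from being points, which leads to the matching lower bound.

**Theorem 3.1 (Optimal depth with count normalization).** *For all $\beta>0$ and $R\ge1$ there are $c,C>0$ such that, for large $N$,*
$$\exp\big(c\sqrt{\log N}\big)\le L^*_{\rm cnt}(N,R)\le\exp\big(C\sqrt{\log N}\big).$$
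*The same bounds hold for $L^*_{\rm un}(N,1)$. They also hold if (2) is replaced by*
$$\mathrm E\,\mathrm{TV}\big(\mathcal N(\mu(x),\tau(x)),\ \mathcal N(\mu_L(x),\tau_L(x))\big)\le n^{-\beta}$$
*at an independent query $x\sim\mathcal N(0,\nu I_d)$, with the distance taken to be one when $\tau_L\le0$.*

**Remark 3.2 (Wider networks).** The lower bounds in Theorems 3.1 and 4.1 are proved for any token dimension and any value, skip and linear readout matrices. Only the masks and the attention scores, given by $\kappa$ at the original inputs, are kept fixed. Thus momentum and separately learned ridge steps cannot improve these orders.

## 4. One Schedule for Many Context Sizes

**Without normalization, the clusters move.** The clusters of $G$ lie near $n(1-q)^dq^k$. As $n$ grows by a factor $1/q$, each travels to the former position of its neighbor. A shared polynomial then has no gaps to exploit.

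**Theorem 4.1 (Optimal depth without normalization).** *If $\beta>1/2$ and $R\ge1/q$, then $L^*_{\rm un}(N,R)=N^{1/2+o(1)}$.*

**Row sums fix the clusters but spread the ridge.** Under row-sum normalization,
$$D^{-1}A=D^{-1}G+\sigma^2D^{-1}.$$
The first term has clusters near $r^k$, independently of $n$. The second is no longer a multiple of the identity. Central inputs have row sums of order $n$, whereas the outermost have row sums $n^{1-r+o(1)}$. The single ridge eigenvalue is thereby spread over a band from about $n^{-1}$ to $n^{r-1}$.

Chebyshev steps handle this band in $n^{r/2+o(1)}$ layers. To show that this cost is necessary, we prove that the posterior mean has enough spectral mass in every part of the band, although the band comes from the ridge term.

**Theorem 4.2 (Optimal depth with row-sum normalization).** *If $\beta>1/2$ and $R\ge1$, then $L^*_{\rm row}(N,R)=N^{r/2+o(1)}$. For $\nu=1/d$ the exponent is $1/(2d+2)$.*

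## 5. Discussion

Row-sum normalization removes the scale $n$ and also reweights tokens by the local input density. Our results separate these effects. Removing the scale is enough for generalization across a constant-factor range of context sizes. Reweighting by density then costs a polynomial factor in depth. Condition numbers do not reveal the difference, since they have the same order under all three normalizers (Kang et al., 2026).

The results have several limitations. They are asymptotic in fixed dimension, and for moderate $d$ the separation may appear only at very large $n$. They assume exact arithmetic and do not show that pretraining finds the optimal schedule. The lower bounds do not cover MLPs between layers or scores that depend on the evolving state, and Theorem 4.2 is stated only for recursion (1). We have not determined the constant in $\exp(\Theta(\sqrt{\log n}))$, or the row-sum exponent when accuracy is required only at an independent query.

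## A. Richardson Iteration with a Schedule

Throughout the appendices, $n$ and $N$ are large, and $c,C$ depend only on parameters declared fixed. Eigenvalues are listed in decreasing order, and $|S|$ denotes Lebesgue measure. We write $s_i=s(x_i)\in[1,n]$ and $B=D^{-1/2}AD^{-1/2}$.

**Lemma A.1 (Error at a query).** *Let $0<a\le b$. Suppose that $\zeta=\sigma^2/s(x)\in[a,b]$, that $B\succeq aI$, and that $|P|\le\epsilon$ on $[a,2b]\cup\operatorname{spec}B$. Then*
$$|u^{(L)}(x)-k_x^\top A^{-1}v|\le Cn(1+L^2/b)\,\epsilon\|v\|.$$

*Proof.* The function $u^*(z)=k_z^\top A^{-1}v$ is a fixed point of (1). The error $u^*-u^{(l)}$ follows a block triangular linear recursion, whose solution is
$$u_X^*-u_X^{(L)}=P(D^{-1}A)u_X^*,\tag{3}$$
$$u^*(x)-u^{(L)}(x)=P(\zeta)u^*(x)+s(x)^{-1}k_x^\top P_\zeta(D^{-1}A)u_X^*.$$
Here $P_\zeta(\theta)=(P(\theta)-P(\zeta))/(\theta-\zeta)$.

On the spectrum, $|P_\zeta|\le2L^2\epsilon/b$. This is immediate for $\theta>2b$, and follows from Markov's polynomial inequality on $[a,2b]$ otherwise. Conjugation by $D^{1/2}$ costs at most a factor $\sqrt n$. Finally, $\|k_x\|/s(x)\le\sqrt n$, $\|u_X^*\|\le\|v\|$ and $|u^*(x)|\le\sqrt n\|v\|/\sigma^2$. ∎

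**Lemma A.2 (Accuracy bounds the conditional variance).** *Suppose the vector $\big(\mu(x_i)-\mu_L(x_i)\big)_{i\le n}$ equals $MY+m_0$, where $M$ and $m_0$ depend only on $X$. Put $\mathcal E=n^{-1}\operatorname{tr}(MAM^\top)$. Accuracy at $n$ implies $\mathbb P(\mathcal E\le60n^{-2\beta})\ge1/4$.*

*Proof.* Let $t=n^{1-2\beta}$. Markov's inequality and the Laplace transform of a Gaussian quadratic form give
$$\mathbb P(\|MY+m_0\|^2\le t\mid X)\le e\det(I+2MAM^\top/t)^{-1/2}\le e\,(1+2n^{2\beta}\mathcal E)^{-1/2}.$$
This is below $1/4$ when $\mathcal E>60n^{-2\beta}$. The unconditional probability is at least $1/2$. ∎

## B. Auxiliary Lemmas

### B.1. Polynomials on Geometric Clusters

**Lemma B.1 (Construction).** *Fix $\rho\in(0,1)$. Let $0<\Lambda\le1$, $0<a\le b\le1/2$ and $0<\epsilon\le1/2$. There is a schedule of length*
$$L\le\sqrt{b/a}\,\log(1/\epsilon)\exp\big(C\sqrt{\log(1/b)}\big)$$
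*such that $|P|\le\epsilon$ on $[a,2b]$ and at every $\theta\ge a$ with $|\sqrt\theta-\sqrt{\Lambda\rho^k}|\le\sqrt b$ for some $k\ge0$.*

*Proof.* Put $h=\log(1/\rho)$ and $b'=16e^hb$. Let $\Lambda_1<\dots<\Lambda_K$ be the numbers $\Lambda\rho^k$ that exceed $9e^hb$. Then $K\le h^{-1}\log(1/b)$ and $9e^{jh}b<\Lambda_j\le9e^{(j+1)h}b$. Every point in the statement lies in $[a,b']$ or in one of the clusters
$$\{\theta\ge a:\ |1-\theta/\Lambda_j|\le e^{-jh/2}\},\qquad 1\le j\le K.$$

Let $m_0=\lceil\sqrt{b'/a}\log(1/\epsilon)\rceil$. With $T_{m_0}$ the Chebyshev polynomial, set
$$P_0(\theta)=T_{m_0}\Big(\frac{b'+a-2\theta}{b'-a}\Big)\Big/T_{m_0}\Big(\frac{b'+a}{b'-a}\Big).$$
The denominator is at least $\frac12\exp(2m_0\sqrt{a/b'})\ge1/\epsilon$. Hence $|P_0|\le\epsilon$ on $[a,b']$, and $|P_0(\theta)|\le\epsilon(8\theta/b')^{m_0}$ for $\theta\ge b'$. Define
$$P(\theta)=P_0(\theta)\prod_{j=1}^K(1-\theta/\Lambda_j)^{m_j},\qquad m_j=\lceil m_0e^{H\sqrt j}\rceil,\qquad H=4\sqrt{(h+3)/h}.$$
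All roots are positive, and their reciprocals form the schedule.

On $[a,b']$ the factors $1-\theta/\Lambda_j$ have modulus at most one, since $b'\le2\Lambda_1$. On cluster $j$ the same holds for the factors with index above $j$. There we also have $|P_0|\le\epsilon(9e^{jh})^{m_0}$ and $|1-\theta/\Lambda_i|\le2e^{(j-i)h}$ for $i<j$. Thus
$$\log(|P|/\epsilon)\le(h+3)\sum_{i=0}^{j-1}m_i(j-i)-\frac{jh}2m_j.$$
Using $\sqrt j-\sqrt{j-l}\ge l/(2\sqrt j)$ and $\sum_{l\ge1}le^{-tl}\le t^{-2}$, the sum is at most $8jH^{-2}m_0e^{H\sqrt j}$. By the choice of $H$, the right side is nonpositive. The degree is at most $2(K+1)m_0e^{H\sqrt K}$. ∎

The converse adapts the integral behind the classical $\cos\pi\rho$ theorem (Boas, 1954) to thin sets.

**Lemma B.2 (Degree lower bound).** *Fix $h_0>0$. There is $C_0$ with the following property. Let $0<h\le h_0$, $\ell\ge0$ and $0<\gamma<1/2$ satisfy*
$$\frac\pi\gamma\cot(\pi\gamma)\ge C_0h\big(\ell+\log^+(1/h)+1/\gamma\big).\tag{4}$$
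*For $0\le k<K$, let $E_k\subset I_k=[kh,(k+1)h]$ have measure at least $he^{-\ell}$. Suppose $P(0)=1$, $\deg P\le L$, and*
$$\log|P(\lambda_0e^t)|\le-\Delta+pt\qquad\text{on }\textstyle\bigcup_kE_k,$$
*where $\lambda_0>0$ and $\Delta,p\ge0$. Then*
$$L\ge\frac{\Delta(1-e^{-\gamma Kh})-p(h+1/\gamma)}{Kh+1+1/\gamma}\;e^{\gamma Kh}.$$

*Proof.* Let $F(t)=\log|1-e^t|$ and $a_k=\int_{I_k}\gamma e^{-\gamma t}dt$, and define
$$U(y)=\sum_{k=0}^{K-1}\frac{a_k}{|E_k|}\int_{E_k}F(t-y)\,dt.$$
We compare $U$ with the standard Mellin integral
$$\int_{\mathbb R}\gamma e^{-\gamma t}F(t-y)\,dt=\pi\cot(\pi\gamma)\,e^{-\gamma y}.$$
Replace the part of this integral over each $I_k$ by the corresponding term of $U$.

At most three cells meet $(y-h,y+h)$. On these, $F(t-y)=\log|t-y|+O(1)\le\log h+O(1)$. The average of $\log|t-y|$ over $E_k$ is at least $\log(|E_k|/2)-1$. The total loss on these cells is therefore at most $C\gamma he^{-\gamma y}(\ell+1)$.

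On any other cell the loss is at most $a_k\int_{I_k}|F'(t-y)|dt$. These losses sum to at most
$$C\gamma he^{-\gamma y}\int_{|t|\ge h}\frac{e^{-\gamma t}}{|1-e^{-t}|}\,dt\le C\gamma he^{-\gamma y}\big(\log^+(1/h)+1/\gamma\big).$$
Condition (4) now gives
$$U(y)+\int_{t\notin[0,Kh]}\gamma e^{-\gamma t}F(t-y)\,dt\ge0.$$

If $y>-\log2$, then $F(t-y)\le0$ for $t<0$, and $F(t-y)\le t+1$ for $t>0$. If $y\le-\log2$, every term of $U(y)$ is nonnegative. In both cases,
$$U(y)\ge-e^{-\gamma Kh}(Kh+1+1/\gamma).$$
Each root $z$ of $P$ satisfies $\log|1-\lambda_0e^t/z|\ge F(t-\log|z/\lambda_0|)$. Summing over the roots gives
$$-Le^{-\gamma Kh}(Kh+1+1/\gamma)\le\sum_k\frac{a_k}{|E_k|}\int_{E_k}\log|P(\lambda_0e^t)|\,dt\le-\Delta(1-e^{-\gamma Kh})+p(h+1/\gamma).\ ∎$$

We will always have $\ell=O(\log N)$. If $h$ is constant, (4) holds with $\gamma=c/\sqrt{\log N}$. If $h=(\log N)^{-2}$, it holds for every fixed $\gamma\in(0,1/2)$.

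### B.2. Concentration and Anti-Concentration of Eigenvalues

Relative bounds of the following kind are standard; see, for example, Barzilai and Shamir (2024).

**Lemma B.3 (Concentration).** *Fix $\alpha>0$. Let $Z_1,\dots,Z_n$ be i.i.d. in a separable Hilbert space, with $\|Z_i\|^2\le M$. Let $S=\mathrm E\,Z_1\otimes Z_1$, and let $\hat S$ be its empirical version. Suppose $b=CM\log n/n\le\|S\|$, with $C$ large enough. With probability at least $1-n^{-\alpha}$, for all $j$ and $\lambda=\max\{\lambda_j(S),b\}$,*
$$\|(S+\lambda)^{-1/2}(\hat S-S)(S+\lambda)^{-1/2}\|\le\sqrt{b/\lambda},\qquad\big|\lambda_j(\hat S)^{1/2}-\lambda_j(S)^{1/2}\big|\le2\sqrt b.$$

*Proof.* We use the intrinsic Bernstein inequality (Tropp, 2015, Theorem 7.7.1). For independent centered Hermitian $\Xi_i$ with $\|\Xi_i\|\le U$ and $\sum_i\mathrm E\,\Xi_i^2\preceq\mathcal V$, it gives
$$\mathbb P\Big(\Big\|\sum_i\Xi_i\Big\|>t\Big)\le\frac{8\operatorname{tr}\mathcal V}{\|\mathcal V\|}\exp\Big(-\frac{t^2/2}{\|\mathcal V\|+Ut/3}\Big),\qquad t\ge\|\mathcal V\|^{1/2}+U/3.$$
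It extends to Hilbert space by finite-rank projection.

Here $U=M/(n\lambda)$ and $\mathcal V=US(S+\lambda)^{-1}$. Thus $U/2\le\|\mathcal V\|\le U$ and $\operatorname{tr}\mathcal V\le nU$. Take $t=\sqrt{b/\lambda}\le1$, and a union bound over the at most $n+1$ values of $\lambda$. This proves the first claim. The min–max principle then gives $|\lambda_j(\hat S)-\lambda_j(S)|\le2\sqrt{b\lambda}$, which implies the second. ∎

For anti-concentration we dilate the inputs, $X\mapsto e^tX$, and write a dot for the derivative at $t=0$. Call an ordered eigenvalue $\theta$ *mobile* if $\dot\theta$ exists and $\dot\theta\ge n^{-2}$. The next lemma is an estimate in the spirit of Wegner (1981).

**Lemma B.4 (Anti-concentration).** *Let $\mathsf B$ be either $G$ or the row-normalized matrix $B$. Almost surely, $\dot\theta=\psi^\top\dot{\mathsf B}\psi$ for every eigenvalue $\theta$ and corresponding unit eigenvector $\psi$. Uniformly over Borel sets $S$,*
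$$\mathbb P(\mathsf B\text{ has a mobile eigenvalue in }S)\le n^{10}|S|+o(1).$$

*Proof.* Write $X=e^t\Omega$ with $\|\Omega\|_F^2=nd\nu$. Then $t$ is independent of $\Omega$, has density at most $C\sqrt n$, and lies in $[-1,1]$ with probability $1-o(1)$. Condition on $\Omega$.

By Rellich's theorem, the analytic symmetric family $\mathsf B(t)$ has analytic eigenvalue and eigenvector branches. Outside a discrete set of $t$, branches that meet coincide identically. This proves the derivative formula.

The entries of $G(t)$ have bounded first and second derivatives, and $s_i\ge1$. Hence $\|\mathsf B'(t)\|$ and $\|\mathsf B''(t)\|$ are at most $Cn^3$. The sum of the top $j$ eigenvalues is the maximum of $\operatorname{tr}(\Pi\mathsf B(t))$ over rank-$j$ orthogonal projections. It is therefore $Cn^4$-Lipschitz, and it becomes convex after adding $Cn^4t^2$. Taking differences, the right derivative of $\theta_j(t)$ has total variation at most $Cn^4$ on $[-1,1]$.

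Split $[-1,1]$ into $Cn^6$ intervals, inside each of which this derivative oscillates by at most $n^{-2}/2$. If $\theta_j$ is mobile somewhere inside an interval, its slope is at least $n^{-2}/2$ throughout that interval. It then spends time at most $2n^2|S|$ in $S$. Summing over intervals and over $j$, and multiplying by the density bound, gives $Cn^{19/2}|S|$. ∎

### B.3. Spectrum of the Gram Matrix

We use Mehler's formula in the following form. For $0<a_2<2a_1$, the operator on $L^2(\mathbb R^d)$ with kernel
$$\exp\{-a_1(\|x\|^2+\|y\|^2)+a_2x^\top y\}$$
has eigenvalues proportional to $\rho^k$, $k\ge0$, where $\rho\in(0,1)$ solves $\rho+1/\rho=4a_1/a_2$. Its $k$th eigenspace is spanned by the Hermite functions of total degree $k$, dilated by a factor independent of $k$.

Let $\varphi$ be the standard normal density on $\mathbb R^d$, and put $\Phi(x)(\xi)=e^{\mathrm i\xi^\top x}\varphi(\xi)^{1/2}$. Then $\langle\Phi(x),\Phi(x')\rangle=\kappa(x,x')$. The operator $\Sigma=\mathrm E\,\Phi(x_1)\otimes\Phi(x_1)$ has trace one and kernel $\sqrt{\varphi(\xi)\varphi(\xi')}\,e^{-\nu\|\xi-\xi'\|^2/2}$. By Mehler's formula its eigenvalues are
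$$\omega_k=(1-q)^dq^k,$$
with Hermite eigenspaces $\mathcal H_k$. Its empirical version $\hat\Sigma$ has the same nonzero eigenvalues as $G/n$.

Dilating the inputs amounts to replacing $\varphi$ by the $\mathcal N(0,e^{2t}I)$ density. Hence, for $f\in\mathbb R^n$,
$$f^\top\dot Gf=\int(\|\xi\|^2-d)\Big|\sum_if_i\Phi(x_i)(\xi)\Big|^2d\xi\ \ge\ -d\,f^\top Gf.\tag{5}$$

**Lemma B.5.** *There is $k_0$ such that, for fixed $\alpha,\delta>0$, the following hold with probability at least $1-n^{-\alpha}$.*

*(a) Every eigenvalue $\lambda$ of $G$ satisfies $|\sqrt{\lambda/n}-\sqrt{\omega_k}|\le C\sqrt{\log n/n}$ for some $k$.*

*(b) If $k\ge k_0$, $n\omega_k\ge n^\delta$ and $\lambda_j(\Sigma)=\omega_k$, then $\lambda_j(G)=n\omega_k(1+O(n^{-\delta/3}))$ and $\lambda_j(G)$ is mobile. Any corresponding unit eigenvector $g$ of $\hat\Sigma$ is within $O(n^{-\delta/3})$ of $\mathcal H_k$.*

*Proof.* Lemma B.3 with $M=1$ gives (a) and the location in (b). Write $\omega=\omega_k$ and $\hat\omega=\lambda_j(G)/n$. The relative bound in that lemma gives $\|(\Sigma+\omega)^{1/2}g\|^2\le3\omega$. Since $(\Sigma-\hat\omega)g=(\Sigma-\hat\Sigma)g$, it also gives
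$$\|(\Sigma+\omega)^{-1/2}(\Sigma-\hat\omega)g\|\le n^{-\delta/3}\sqrt{3\omega}.$$
For $l\ne k$ we have $|\omega_l-\hat\omega|\ge c(\omega_l+\omega)$. This proves the claim about $g$.

Let $g_0\in\mathcal H_k$ be a unit vector. The Hermite recurrence gives
$$\int\|\xi\|^2|g_0|^2=c_\nu(k+d/2),\qquad\int\|\xi\|^4|g_0|^2\le C(k+1)^2.$$
By the Paley–Zygmund inequality, $|g_0|^2$ gives mass at least $c$ to $\{\|\xi\|^2\ge c_\nu k/2\}$. So does $|g|^2$, with $c/2$ in place of $c$. Thus $\int\|\xi\|^2|g|^2\ge d+1$ once $k\ge k_0$.

If $f$ is a unit eigenvector of $G$ for $\lambda_j(G)$, we may take $g=\lambda_j(G)^{-1/2}\sum_if_i\Phi(x_i)$. Then (5) gives $\dot\lambda_j(G)\ge\lambda_j(G)\ge1$. ∎

### B.4. Spectrum after Row-Sum Normalization

In this subsection $s=s_{\rm row}$. Write $B=W+V$, where $W=D^{-1/2}GD^{-1/2}$ and $V$ is diagonal with entries $V_i=\sigma^2/s_i$. Put
$$\bar s(x)=\mathrm E\,\kappa(x,x_1)=(1+\nu)^{-d/2}e^{-r\|x\|^2/(2\nu)},\qquad b_n=n^{r-1}(\log n)^{d+1},$$
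and let $\mathbb B=\{x:\|x\|^2\le2\nu\log(n\log^dn)\}$.

**Lemma B.6.** *With probability $1-o(1)$, all inputs lie in $\mathbb B$ and the following hold.*

*(a) Uniformly on $\mathbb B$, $s(x)=n\bar s(x)(1+O(\sqrt{b_n}))\ge c/b_n$ and $\sum_i\|x-x_i\|^2\kappa(x,x_i)\ge\frac{dr}2s(x)$.*

*(b) Every eigenvalue $\theta$ of $B$ satisfies $\theta\ge\sigma^2/n$, and $|\sqrt\theta-r^{k/2}|\le C\sqrt{b_n}$ for some $k$.*

*(c) $\sum_{j>m}\lambda_j(W)\le n^{-2}$ for a deterministic $m=O(\log^dn)$.*

*Proof.* The Gaussian tail bound gives $\mathbb P(x_1\notin\mathbb B)=o(1/n)$. On $\mathbb B$ we have $1/\bar s\le M:=C(n\log^dn)^r$, and $M\log n/n\le Cb_n$.

(a) Both sums have Lipschitz summands in $[0,1]$. Their means are $n\bar s(x)$ and $n\bar s(x)\{dr+(1-r)^2\|x\|^2\}$. Apply Bernstein's inequality on a grid of mesh $n^{-2}$.

(b) Let $\varphi_\nu$ be the input density. The operator $S_\infty=\mathrm E[\Phi(x_1)\otimes\Phi(x_1)/\bar s(x_1)]$ has the same nonzero spectrum as the kernel
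$$\kappa(x,y)\sqrt{\frac{\varphi_\nu(x)\varphi_\nu(y)}{\bar s(x)\bar s(y)}}.$$
This is a Mehler kernel with $4a_1/a_2=2+\frac1\nu-\frac1{1+\nu}=r+\frac1r$. Its positive eigenfunction $\sqrt{\varphi_\nu\bar s}$ has eigenvalue one, so its eigenvalues are $r^k$.

Restricting the expectation to $\mathbb B$ changes $S_\infty$ in norm by at most $\mathrm E[1_{\mathbb B^c}/\bar s]\le Cb_n$. Apply Lemma B.3 to $Z_i=1_{\mathbb B}(x_i)\Phi(x_i)/\sqrt{\bar s(x_i)}$. This gives the square-root estimate for $W$ with $n\bar s(x_i)$ in place of $s_i$. By (a), restoring $s_i$ multiplies the ordered eigenvalues, which are $O(1)$, by $1+O(\sqrt{b_n})$. Finally, $(\sigma^2/n)I\preceq V\preceq Cb_nI$.

(c) Let $\Pi$ project onto $\bigoplus_{k\le C\log n}\mathcal H_k$, and let $m$ be its rank. Since $s_i\ge1$,
$$\sum_{j>m}\lambda_j(W)\le\sum_{j>m}\lambda_j(G)\le n\operatorname{tr}\big((I-\Pi)\hat\Sigma\big).$$
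The last expression has mean at most $n^{-3}$ for large $C$. Apply Markov's inequality. ∎

Let $(\theta_j,\psi_j)$ be orthonormal eigenpairs of $B$, and put $f_j=D^{-1/2}\psi_j$. Then $Af_j=\theta_jDf_j$, or equivalently
$$(Gf_j)_i=(\theta_j-V_i)\,s_i\,(f_j)_i.\tag{6}$$

**Lemma B.7 (Spectral mass throughout the band).** *Fix $\delta\in(0,r)$. Put $h=(\log n)^{-2}$ and $\lambda_0=\sigma^2(1+\nu)^{d/2}e^{2r}/n$. Let $J=[\lambda,\lambda e^h]$ with $\lambda_0\le\lambda\le n^{r-1-\delta}$. With probability $1-o(1)$, where the $o(1)$ is uniform in $\lambda$,*
$$\sum_{j:\ \theta_j\in J\text{ mobile}}\|Gf_j\|^2\ge\lambda\,(n\lambda)^{-1/r}(\log n)^{-C}.$$

*Proof.* Work on the event of Lemma B.6. Let $\Pi$ be the spectral projection of $B$ for $J$.

**Step 1 (Few eigenvalues are immobile).** Since $\dot s_i=-\sum_l\|x_i-x_l\|^2G_{il}$, part (a) gives $-\dot D\succeq\frac{dr}2D$. Together with (5),
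$$\dot\theta_j=f_j^\top(\dot G-\theta_j\dot D)f_j\ge-d\,\psi_j^\top W\psi_j+\frac{dr}2\theta_j.$$
Thus $\theta_j\in J$ is mobile unless $\psi_j^\top W\psi_j>r\lambda/4$.

Since $\Pi W\Pi\preceq\Pi B\Pi\preceq2\lambda I$, part (c) gives $\operatorname{tr}(\Pi W\Pi)\le2\lambda m+n^{-2}\le3\lambda m$. So $J$ contains at most $12m/r$ immobile eigenvalues.

**Step 2 (A test vector).** Divide the middle half of $J$ into $m'=m+\lceil12m/r\rceil+1$ equal intervals. Let $\chi_l$ be the tent function of height one on the $l$th interval.

By part (a),
$$V_i=\lambda_0e^{r(z_i-2)}\big(1+O(\sqrt{b_n})\big),$$
where the $z_i=\|x_i\|^2/(2\nu)$ are i.i.d. $\mathrm{Gamma}(d/2)$. Hence $\chi_l(V_i)\ge1/2$ whenever $z_i$ lies in a certain deterministic interval of length $ch/m'$ near $2+r^{-1}\log(\lambda/\lambda_0)$. The expected number of such inputs is at least $n(n\lambda)^{-1/r}(\log n)^{-C}\ge n^{\delta/(2r)}$. By the Chernoff bound, with probability $1-o(1)$ at least half the expected number occur for every $l$.

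Choose $\chi=\sum_lc_l\chi_l$ with $\max_l|c_l|=1$ so that
$$w=\chi(V)D^{1/2}1_n$$
is orthogonal to the top $m$ eigenvectors of $W$ and to every $\psi_j$ with $\theta_j\in J$ immobile. This is possible because there are fewer than $m'$ linear constraints. Since $s_i\ge\sigma^2/(2\lambda)$ whenever $V_i\in J$,
$$\|w\|^2\ge\frac n\lambda(n\lambda)^{-1/r}(\log n)^{-C}.\tag{7}$$

Let $\bar\lambda$ be the midpoint of $J$. Then $\|(V-\bar\lambda)w\|\le|J|\,\|w\|/4$ and $\|Ww\|\le n^{-2}\|w\|$. Therefore $\|(B-\bar\lambda)w\|\le|J|\,\|w\|/3$, which forces $\|(I-\Pi)w\|\le\frac23\|w\|$. It follows that
$$\sum_{j:\ \theta_j\in J\text{ mobile}}(\psi_j^\top w)^2\ge\tfrac59\|w\|^2.\tag{8}$$

**Step 3 (From the test vector to $Gf_j$).** Since $D1_n=G1_n$,
$$\psi_j^\top w=\sum_is_i(f_j)_i\{\chi(V_i)-\chi(\theta_j)\}+\chi(\theta_j)\,1_n^\top Gf_j.$$
By (6),
$$|\psi_j^\top w|\le(\operatorname{Lip}\chi+1)\|Gf_j\|_1\le\frac{(\log n)^C}{\lambda}\sqrt n\,\|Gf_j\|.$$
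Combining this with (7) and (8) proves the lemma. ∎

## C. Proof of Main Theorems

For all upper bounds take $\epsilon=N^{-\beta-6}$. Both choices of $v$ satisfy $\|v\|\le n$, except with exponentially small probability. In each case below $L\le N$ and $b\ge c/N$. Lemma A.1 then bounds both moment errors by $O(N^{-\beta-1})$.

### C.1. Proof of Theorem 3.1

At a single context size, rescaling the steps shows that $L^*_{\rm un}(N,1)=L^*_{\rm cnt}(N,1)$.

**Upper bound.** Here $B=A/n$. Take $a=\sigma^2/(RN)$ and $b=C\log N/N$, and apply Lemma B.1 with $\rho=q$ and $\Lambda=\omega_0$. The schedule has length $\exp(O(\sqrt{\log N}))$.

For each $n\in[N,RN]$, Lemma B.5(a) shows that the hypotheses of Lemma A.1 hold for all $x\in\mathbb R^d$, with probability at least $1-n^{-\beta-1}$. This gives (2). It also gives the total variation bound, because $\tau\ge\sigma^2$.

**Lower bound.** Take $n=N$ and any network as in Remark 3.2. By induction over layers, each token coordinate is affine in $Y$. Its linear part is a polynomial in $G$ applied to $Y$ at the context tokens, and $k_x^\top$ times such a vector at the query. So the linear part of $\mu_L(x)$ is $k_x^\top Q(G)Y$ for a deterministic polynomial $Q$ of degree less than $L$.

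Put $\tilde P(\lambda)=1-\lambda Q(\lambda)$. Lemma A.2 applies with $M=\tilde P(G)-\sigma^2A^{-1}$. With probability at least $1/4$, every positive eigenvalue $\lambda$ of $G$ therefore satisfies
$$|\tilde P(\lambda)|\le\sigma^2/\lambda+8n^{1/2-\beta}\lambda^{-1/2}.\tag{9}$$

Let $\beta'=\min\{\beta,1\}/2$, and let $k_1$ be the largest index with $\omega_{k_1}\ge n^{-\beta'}$. For $k_0\le k\le k_1$, Lemma B.5(b) and (9) show that the deterministic set
$$S_k=\{\lambda\in[n\omega_kq^{1/2},\,n\omega_kq^{-1/2}]:\ |\tilde P(\lambda)|\le Cn^{-\beta'}\}$$
contains a mobile eigenvalue with probability at least $1/4-o(1)$. Lemma B.4 gives $|S_k|\ge n^{-10}/5$. In logarithmic coordinates, $S_k$ has measure at least $cn^{-11}$.

Apply Lemma B.2 to $\tilde P$ with
$$\lambda_0=n\omega_{k_1}q^{1/2},\quad h=\log(1/q),\quad K=k_1-k_0+1,\quad\ell=12\log n,\quad p=0,\quad\gamma=c/\sqrt{\log n}.$$
Both $\Delta$ and $Kh$ equal $\beta'\log n+O(1)$. Hence $L\ge\exp(c'\sqrt{\log n})$.

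**Lower bound at an independent query.** It suffices to recover the claim about $S_k$. Take $j$ and $g$ as in Lemma B.5(b), write $\lambda=\lambda_j(G)$, and put $\varrho=\tilde P(\lambda)-\sigma^2/(\lambda+\sigma^2)$.

Given $X$ and $x$, the error $\mu(x)-\mu_L(x)$ is Gaussian. Expanding in the eigenbasis of $G$ shows that its variance is at least $\varrho^2|\langle\Phi(x),g\rangle|^2$. Testing on the half-line $(-\infty,\mu_L(x)]$ gives $\mathrm{TV}\ge c\min\{1,|\mu(x)-\mu_L(x)|\}$. Since $|\langle\Phi(x),g\rangle|\le1$, on the event of Lemma B.5 we have
$$\mathrm E[\mathrm{TV}\mid X]\ge c\min\{1,|\varrho|\}\,\langle g,\Sigma g\rangle\ge c'\,n^{-\beta'}\min\{1,|\varrho|\}.$$
As $\beta\ge2\beta'$, Markov's inequality gives $|\tilde P(\lambda)|\le Cn^{-\beta'}$ with probability at least $1/2-o(1)$, as required. ∎

### C.2. Proof of Theorem 4.1

**Upper bound.** Take $a=\sigma^2$ and $b=RN+\sigma^2$. Chebyshev steps give $|P|\le\epsilon$ on $[a,2b]$ with $L=O(\sqrt N\log N)$. This interval contains the spectrum of $B=A$, so Lemma A.1 applies.

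**Lower bound.** The polynomial $\tilde P$ of Section C.1 is now the same for all $n$. Fix $\delta,\gamma\in(0,1/2)$, and put $\lambda_0=N^{2\delta}$ and $h=(\log N)^{-2}$. Consider all $K$ cells $[\lambda_0e^{ih},\lambda_0e^{(i+1)h}]$, $i\ge0$, lying below $N\omega_{k_0}$. Then $Kh=(1-2\delta)\log N+O(1)$.

Let $\bar\lambda$ be the center of a cell. Choose $k\ge k_0$ with $\bar\lambda/\omega_k\in[N,N/q)$, and set $n=\lfloor\bar\lambda/\omega_k\rfloor\in[N,RN]$. At this context size, Lemma B.5(b) places a mobile eigenvalue in the cell with probability $1-o(1)$. By (9), with probability at least $1/4-o(1)$ it also satisfies $|\tilde P|\le9N^{-\delta}$.

By Lemma B.4, this inequality holds on a subset of the cell of logarithmic measure at least $cN^{-11}$. Lemma B.2, with $\ell=12\log N$, $\Delta=\delta\log N-\log9$ and $p=0$, gives
$$L\ge cN^{(1-2\delta)\gamma}.$$
Let $\delta\downarrow0$ and $\gamma\uparrow1/2$. ∎

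### C.3. Proof of Theorem 4.2

**Upper bound.** Take $a=\sigma^2/(RN)$ and $b=Cb_N$, and apply Lemma B.1 with $\rho=r$ and $\Lambda=1$. The schedule has length at most $N^{r/2}\exp(C\sqrt{\log N})$. For each $n\in[N,RN]$, Lemma B.6 shows that with probability $1-o(1)$ the ball $\mathbb B$ contains all inputs and Lemma A.1 applies at every $x\in\mathbb B$. This gives (2).

**Lower bound.** Take $n=N$. A query placed at $x_i$ follows the same mean recursion as context token $i$. By (3), Lemma A.2 applies to the error vector $P(D^{-1}A)u_X^*$, where $u_X^*=GA^{-1}Y$.

In the $D$-orthonormal basis $(f_j)$, the coefficients of $u_X^*$ are
$$f_j^\top Du_X^*=\theta_j^{-1}f_j^\top GY.$$
Using $D\preceq nI$ and $\operatorname{Cov}(Y\mid X)\succeq\sigma^2I$, we obtain
$$\mathcal E\ge\sigma^2\sum_j\frac{P(\theta_j)^2}{(n\theta_j)^2}\,\|Gf_j\|^2.\tag{10}$$

Fix $\delta\in(0,r)$ and $\gamma\in(0,1/2)$, and take $\lambda_0$ and $h$ from Lemma B.7. Consider all $K$ cells $[\lambda_0e^{ih},\lambda_0e^{(i+1)h}]$, $i\ge0$, lying below $n^{r-1-\delta}$. Then $Kh=(r-\delta)\log n+O(1)$.

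For a cell $J=[\lambda,\lambda e^h]$, combine (10) with Lemmas A.2 and B.7. With probability at least $1/4-o(1)$, some mobile $\theta_j\in J$ satisfies
$$P(\theta_j)^2\le n^{1-2\beta}(n\lambda)^{1+1/r}(\log n)^C.$$
Put $\beta_1=(\beta-1/2)/2>0$. Since $1+1/r\le2/r$, this eigenvalue belongs to the deterministic set
$$\{\theta\in J:\ |P(\theta)|\le n^{-\beta_1}(\theta/\lambda_0)^{1/r}\}.$$
By Lemma B.4, that set has measure at least $n^{-10}/5$. The same holds in logarithmic coordinates, because $J\subset(0,1]$.

Lemma B.2, with $\ell=12\log n$, $\Delta=\beta_1\log n$ and $p=1/r$, now gives
$$L\ge cn^{(r-\delta)\gamma}.$$
Letting $\delta\downarrow0$ and $\gamma\uparrow1/2$ completes the proof. ∎
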